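# A SHORT PROOF OF THE DYER–FRIEZE BOUND FOR THE p-CENTRE PROBLEM

Claude

*Autonomous unpublished manuscript*

Dyer and Frieze proved that, for a finite set of positively weighted points in any metric space, the greedy $p$-centre heuristic started at a heaviest point comes within a factor $\min(3,1+\alpha)$ of the optimum, $\alpha$ being the ratio of the largest weight to the smallest. We deduce their theorem from three inequalities which are linear in the reciprocals of the weights. The case analysis on weight ratios in the original proof is not needed.

*p-centre problem \* greedy heuristic \* worst-case bound*

## 1. Introduction

Let $(X,d)$ be a metric space, and let $V\subseteq X$ be a finite nonempty set in which each point $x$ has a weight $w(x)>0$. For finite nonempty $S\subseteq X$, put

$$d(x,S)=\min_{s\in S}d(x,s),\qquad F(S)=\max_{x\in V}\,w(x)\,d(x,S).\tag{1.1}$$

Given $p\geqslant1$, the $p$-centre problem asks us to minimize $F$ over sets of at most $p$ points of $X$. Let $F_0$ be the infimum of $F$ over such sets, and write

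$$\alpha=\max_{x,y\in V}w(x)/w(y),\qquad \delta=\min(3,1+\alpha).$$

Even with equal weights, it is NP-hard to guarantee any factor below 2 in general metric spaces [5,6]. Dyer and Frieze [2] showed that a greedy heuristic guarantees the factor $\delta$. For equal weights, a case also treated by Gonzalez [4], this is a familiar pigeonhole argument. The difficulty with general weights is that the heuristic may select a light point before a much heavier point nearby. In [2] this situation is treated by a separate argument.

In Section 2 we prove the full theorem without separating it out. The idea is to work with $1/w$ instead of $w$. When a point $u$ is selected, no point $v$ can have a reciprocal weight much below that of $u$: the shortfall is at most $d(u,v)$ divided by the final objective value. This costs one unit in the approximation factor, which rises from 2 to 3. Section 3 compares the proof with earlier arguments.

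## 2. The heuristic and its bound

The heuristic of [2] is as follows. Throughout, $S_k=\{v_1,\ldots,v_k\}$, and ties are broken arbitrarily.

**Heuristic $H_p$**

(0) Let $v_1$ be a heaviest point of $V$.

(1) For $k=1,\ldots,p-1$, let $v_{k+1}$ maximize $w(x)\,d(x,S_k)$ over $x\in V$.

Its value is $F_{H_p}=F(S_p)$. For the analysis, define $v_{p+1}$ by applying the rule once more. Since adding centres cannot increase $F$,

$$w(v_{k+1})\,d(v_{k+1},S_k)=F(S_k)\geqslant F_{H_p}\qquad(1\leqslant k\leqslant p).\tag{2.1}$$

**Theorem 1** (Dyer and Frieze [2])**.** $F_{H_p}\leqslant\delta F_0$.

**Proof.** Write $R=F_{H_p}$, which we may assume positive, and $r(x)=1/w(x)$. Let $C\subseteq X$ be any nonempty set of at most $p$ points. Two of $v_1,\ldots,v_{p+1}$ share a nearest point $c\in C$, say $u=v_i$ and $v=v_j$ with $i<j$. Then $t=d(u,v)$ satisfies

$$t\leqslant d(u,c)+d(v,c)\leqslant F(C)\,\{r(u)+r(v)\}.\tag{2.2}$$

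When $v$ was chosen, $u$ was already a centre. So (2.1) gives $w(v)\,t\geqslant R$, that is,

$$0<r(v)\leqslant t/R.\tag{2.3}$$

When $u$ was chosen, $v$ was a candidate. This gives

$$r(u)\leqslant r(v)+t/R.\tag{2.4}$$

Indeed, if $i=1$ then $r(u)\leqslant r(v)$ by Step (0). Otherwise, with $S=S_{i-1}$,

$$F(S)\,r(u)=d(u,S)\leqslant d(v,S)+t\leqslant F(S)\,r(v)+t,$$

and we divide by $F(S)\geqslant R$.

By (2.3) and (2.4), $r(u)\leqslant2t/R$. Also $r(u)\leqslant\alpha\,r(v)\leqslant\alpha t/R$. Hence $r(u)+r(v)\leqslant\delta t/R$, and (2.2) yields $R\leqslant\delta F(C)$. As $C$ was arbitrary, $R\leqslant\delta F_0$. $\square$

Dyer and Frieze show that the bound is attained with $p=2$ and four points on a line. For completeness, here is an example of that kind for any given $\alpha\geqslant1$. Put $\omega=\min(\alpha,2)$, and take

| point | $0$ | $1+\omega$ | $2+\omega$ | $2+2\omega$ |
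|---|---|---|---|---|
| weight | $\omega$ | $\omega$ | $\omega/\alpha$ | $1$ |

The heuristic may start at $0$. The other points then have weighted distances $\omega(1+\omega)$, at most $2+\omega$, and $2(1+\omega)$ respectively, so it may continue with $2+2\omega$. The second point is now at distance $1+\omega$ from both centres, whence $F_{H_2}\geqslant\omega(1+\omega)=\delta\omega$. On the other hand, $F_0\leqslant F(\{0,2+\omega\})=\omega$.

## 3. Comments and conclusions

The closest earlier argument is the original one in [2], and we know of no other proof of Theorem 1 for general weights. The extra point $v_{p+1}$, the pigeonhole step and the derivation of the factor $1+\alpha$ are all taken from it. To obtain the factor 3, Dyer and Frieze split according to whether $w(v)/w(u)$ exceeds 2. When it does, they follow a chain of five inequalities involving the earlier centres nearest to $u$ and to $v$. They then settle by contradiction which of two sides of a triangle is longer, and finish with a second chain.

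The idea of comparing $u$ with $v$ at the moment when $u$ is chosen comes from that second case. Our contribution is to express the comparison as (2.4), which holds whatever the weights are and can simply be added to (2.3). The threshold, the auxiliary centres and the contradiction then disappear. The triangle inequality is used twice, and the only distinction left is the one between Steps (0) and (1) of the heuristic itself.

Reciprocal weights are standard in this subject, where they are known as priority radii. See Bajpai, Chakrabarty, Chekuri and Negahbani [1], who also give a short analysis of the factor 2 algorithm of Plesník [7]. That is a different algorithm, which searches over trial objective values and selects points in order of nonincreasing weight, so its analysis does not give Theorem 1. The comparison is instructive, however. Plesník's order ensures $r(u)\leqslant r(v)$ whenever $u$ precedes $v$, and (2.4) says that $H_p$ achieves this up to the error $t/R$.

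Inequalities (2.3) and (2.4) hold for every pair $i<j\leqslant p+1$. Thus, when $R>0$, the $p+1$ open balls with centres $v_k$ and radii $R\,r(v_k)/\delta$ are disjoint, and any $p$ centres must miss one of them. A similar disjointness of balls shrunk to a third of their radii occurs in the usual proof of the Besicovitch covering theorem [3].

The two refinements noted in [2] can be read from the proof. First, $v_1$ may be any point having at least half the maximum weight. For then $i=1$ gives $r(u)\leqslant2r(v)\leqslant2t/R$, which is all that (2.4) was needed for. Second, $\alpha$ enters only through $r(u)\leqslant\alpha\,r(v)$, so it may be replaced by $\max_{i<j\leqslant p+1}w(v_j)/w(v_i)$.

Finally, for $H_p$ as stated, the proof gives a further a posteriori bound when $p\geqslant2$ and $F_{H_p}>0$. If $1<i\leqslant p$ then $F(S_{i-1})\geqslant F_{H_{p-1}}$, so the term $t/R$ in (2.4) may be replaced by $t/F_{H_{p-1}}$. The same is trivially true for $i=1$. Combining this with (2.2) and (2.3), we obtain

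$$F_{H_p}\leqslant\left(2+\frac{F_{H_p}}{F_{H_{p-1}}}\right)F_0.$$

The ratio $F_{H_p}/F_0$ can therefore be close to 3 only if the last centre selected made little relative improvement in the objective.
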